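# WHICH SELECTION RULES ARE SAFE: A CLASSIFICATION FOR LINEAR SOFTMAX MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to prune a dataset is to fit a probe, keep each example with a probability determined by its label and the probe's logits, and retrain without weights. We classify all such rules for ridge-regularized linear softmax models in the large-sample limit, with any number of classes and no distributional assumption. Two families are safe, meaning that on every dataset some ridge penalty preserves all of the probe's correct predictions. One discards the probe's mistakes, and the other reproduces its classifier. Every remaining rule has a dataset on which the probe's accuracy is arbitrarily close to 100% and the retrained accuracy is arbitrarily close to 0% at every penalty. For two classes and a cross-entropy probe, the reproducing rules keep an example of margin $A$ with probability $c(1+e^{\kappa A})/(1+e^{A})$. In regular, well-specified binary models we find their exact asymptotic variance: they can beat random sampling at retained fraction $p$ if and only if the mean margin exceeds $2(1-p)$. With more classes, a rule that keeps mistakes is safe exactly when it is proportional to the weight that the probe's own training loss gave each example. We also determine the worst-case error compatible with a given table of probe outputs, for unrestricted features and vanishing optimization tolerance.

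## 1 Introduction

Difficulty scores are widely used to choose training subsets (Paul et al., 2021; Sorscher et al., 2022), although the resulting subsets can be much worse than random ones. Anonymous (2026) makes this failure explicit in a Gaussian mixture with signal-to-noise ratio $r$: below a retained fraction $p^*(r)$, top-loss selection against an aligned score reverses the classifier. That work also examines score noise, a random quota and later scoring, and finds that a geometric diagnostic which follows one repair misses another.

These findings leave the design question open. Which ways of favoring hard examples can be trusted when the distribution is unknown, and can any of them improve on random sampling? We answer this for linear softmax models whose probe is trained on the data being pruned. A rule may be any function of the probe's logits and the label. The learner receives only the subset, without importance weights, offsets or access to the probe.

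Our contributions are:

- A classification of all such rules in the large-sample limit. Each is *matched*, is *cleaning*, or fails almost totally on some dataset at all ridge penalties simultaneously (Theorem 1).
- The exact asymptotic efficiency of the matched rules for a cross-entropy probe in regular, well-specified binary models, with a necessary and sufficient condition for beating random sampling (Theorem 2).
- An error certificate computed from logits, labels and inclusion probabilities, which is tight for unrestricted features as the optimization tolerance vanishes (Theorem 3).

## 2 Related Work

**Theory of score-based pruning.** Ayed & Hayou (2023) prove that deterministic score cutoffs are inconsistent, and restore consistency by random exploration with reweighting. Kolossov et al. (2024) show that unweighted, label-free selection can outperform reweighting. Their low-dimensional theory assumes that selection preserves the risk minimizer. Cui & Lu (2026) derive high-dimensional asymptotics when the probe reuses the data. Our addition is a necessary and sufficient condition covering randomized, label-dependent rules on arbitrary data. Selectors that inspect the features, as in Hanneke et al. (2025), lie outside our class.

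**Subsampling with a correction.** The closest earlier idea is local case-control sampling (Fithian & Hastie, 2014), which is the endpoint $\kappa=0$ of our binary family. At the optimal pilot, its unpenalized population fit is zero even under misspecification, and the pilot is then added back. Our identity (2) and the variance calculation in Theorem 2 extend their cancellation argument. Wang (2019) and Han et al. (2020) also correct the estimate or modify the likelihood. We show that $\kappa>0$ removes the need for a correction, and we identify every other rule that needs none.

**Transformed losses and certificates.** Selection repeated during training is known to optimize a transformed loss (Fan et al., 2017; Mussmann & Liang, 2018). The sufficiency of our multiclass rule is a one-shot use of that observation. Inane et al. (2026) bound the effect of selection on Langevin training through parameter gradients along the trajectory. Our certificate concerns linear models, uses only outputs, and has a matching lower bound. Its Gram-matrix formulation follows performance estimation in optimization (Drori & Teboulle, 2014).

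## 3 Setup

Logits lie in $\mathcal V=\{f\in\mathbb R^K:\sum_k f_k=0\}$, and $v_y=e_y-\mathbf 1/K$. Write $s(f)$ for the softmax, $\sigma$ for the logistic function, and $\ell(f,y)=-\log s_y(f)$, so that $\nabla\ell(f,y)=s(f)-e_y$. A pair $(f,y)$ is *correct* if $f_y$ exceeds all other coordinates, and *wrong* if some coordinate exceeds $f_y$. Matrix norms are Frobenius norms.

**Probe.** Let $h:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and put $H(t)=\int_0^t h$. On a dataset $\{(x_i,y_i)\}_{i=1}^N$, the probe is the linear map into $\mathcal V$ given by

$$W_0=\arg\min_W\ \frac1N\sum_i H(\ell(Wx_i,y_i))+\frac{\lambda_0}{2}\|W\|^2 .$$

The standard cross-entropy probe has $h\equiv1$. Write $g(f,y)=h(\ell(f,y))\nabla\ell(f,y)$, $f_i=W_0x_i$ and $g_i=g(f_i,y_i)$.

**Selection and learner.** A *rule* is any function $\pi:\mathcal V\times[K]\to[0,1]$ that is not identically zero. Example $i$ enters $S$ independently with probability $\pi_i=\pi(f_i,y_i)$. The learner returns

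$$W_S=\arg\min_W\ \frac1N\sum_{i\in S}\ell(Wx_i,y_i)+\frac{\lambda_1}{2}\|W\|^2 .$$

Let $W_\pi$ minimize the expectation of this objective. Replicating the dataset leaves $W_0$ and $W_\pi$ unchanged, and strong convexity gives $W_S\to W_\pi$ in probability as the number of copies grows. Thus $W_\pi$ is the large-sample learner.

A rule is *safe* if, on every dataset, some $\lambda_1>0$ makes $W_\pi$ correct on all examples where $W_0$ is correct. This definition allows an oracle to tune the penalty.

## 4 Every Rule Is Safe or Fails Completely

A rule is *cleaning* if it is positive on every correct pair and zero on every wrong pair. For $K=2$, let $A$ be the logit of the label minus the other logit. A rule is *matched* if, for some $c>0$ and $\kappa\ge0$,

$$\pi(f,y)=c\,h(\ell(f,y))\,a_\kappa(A),\qquad a_\kappa(A)=\frac{1+e^{\kappa A}}{1+e^{A}}. \tag{1}$$

For $K\ge3$, a rule is matched if $\pi=c\,h(\ell)$, and we then set $\kappa=1$.

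**Theorem 1 (Classification of selection rules).** *Fix $K\ge2$, $\lambda_0>0$ and $h$. Every rule falls in exactly one of the following cases.*

*(a) **Matched.** The rule is matched, and it is safe. If $\kappa>0$ and $\lambda_1=c\lambda_0/\kappa$, then on every dataset $W_\pi=\kappa W_0$ and*

$$\mathbb E\,\|W_S/\kappa-W_0\|^2\le\frac1{(N\lambda_0)^2}\sum_i\frac{1-\pi_i}{\pi_i}\,\|g_i\|^2\|x_i\|^2 .$$

*(b) **Cleaning.** The rule is cleaning, and it is safe.*

*(c) **Failure.** For every $\delta>0$ there is a dataset in $\mathbb R^{2K}$ in which at least $(1-\delta)N$ examples are correct under $W_0$ and wrong under $W_\pi$ for every $\lambda_1>0$.*

Part (a) rests on the identity

$$\pi(f,y)\,\nabla\ell(\kappa f,y)=c\,g(f,y), \tag{2}$$

which says that selection bias only changes the temperature of the classifier. The main work is (c), proved in Appendix A. When (2) fails, we construct features that the probe ignores and the learner uses. The effect of one such feature can change sign along the regularization path, so we combine two copies of the data at separated scales to control the whole path.

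**Gaussian noise and random quotas do not make a cutoff safe.** Take the standard probe. Among nonconstant rules that are nondecreasing functions of the loss, the only safe ones have $K=2$ and $\kappa=0$. A loss cutoff therefore falls in case (c). So does a cutoff on margins perturbed by Gaussian noise, and so does any nontrivial mixture of a cutoff with uniform sampling.

**Two classes admit a safe rule at every budget.** With $h\equiv1$ and $0<\kappa<1$, call (1) the *tempered* rule. It keeps every mistake with higher probability than every correct example. Its probability peaks at a finite negative margin, which resembles the practice of limiting the very hardest examples (Zheng et al., 2023). Choosing $c=\kappa$ gives $\lambda_1=\lambda_0$. Since $1+(1+u)e^u>0$ for all $u$, the probability $\kappa a_\kappa(A)$ increases from 0 to 1 with $\kappa$, so this choice covers every retained fraction.

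**More classes require changing the probe.** For $K\ge3$, a rule that keeps mistakes must reuse the probe's training weights $h$. A suitable $h$ still gives large savings, by a sampling argument of Maurey type (Pisier, 1981).

**Corollary 1 (Small subsets for any number of classes).** *Suppose $\|x_i\|\le1$ and some $W$ with $\|W\|\le B$ has mean cross-entropy at most $L\le1/e$. Put $\gamma=\log(1/L)$, $h(t)=\min(2t,1)^\gamma$ and $\lambda_0=2L/B^2$. For $0<\delta<1$, assume $c=4400\gamma B^4/(\delta NL)\le1$, and use $\pi=c\,h(\ell)$ and $\lambda_1=c\lambda_0$. Then $\mathbb E|S|\le10^5B^4\gamma^2/\delta$, and with probability at least $1-\delta$ the error of $W_S$ on the full dataset is at most $20L$.*

For small $L$, uniform sampling can need $\Omega(1/L)$ examples for the same error even when $B=O(\log(1/L))$. It suffices to place a fraction $50L$ of a separable binary dataset on a coordinate of its own.

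**Remark 1 (Selection by rank).** A rank cutoff depends on the dataset, but its failure is easy to see directly. Take the $nK$ examples $(t_iv_y,y)$ with $t_1=-1$, $0<t_2<\dots<t_{n-1}<\epsilon$ and $t_n=1$. Keep the $i$-th hardest group with probability $\pi_i$, where $\pi_1>\pi_n$. By class symmetry, $W_0$ and $W_\pi$ are multiples of the identity, with the signs of $\sum t_i$ and $\sum\pi_it_i$. For small $\epsilon$, accuracy falls from $1-1/n$ to $1/n$ at every penalty.

**Remark 2 (Networks).** Let the logits be positively homogeneous of degree $q$ in the parameters, and differentiable at a stationary point $\theta_0$ of the probe objective. For $\kappa>0$, (2) and the chain rule make $\kappa^{1/q}\theta_0$ stationary for the expected selected objective with $\lambda_1=c\lambda_0\kappa^{1-2/q}$. We do not claim that training finds this point.

## 5 Efficiency and Diagnostics

### 5.1 When does tempered selection beat random sampling?

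Let the data be i.i.d., with $y\in\{\pm1\}$ and $\Pr(y\mid x)=\sigma(yf_{\theta_*}(x))$. The model need not be linear. Call it *regular* if the following hold:

- The point $\theta_*$ is interior to a compact convex set $\Theta$, and $f_\theta=f_{\theta_*}$ almost surely only for $\theta=\theta_*$.
- The function $f_\theta(x)$ is $C^2$ in $\theta$. It and its first two derivatives are bounded by some $M(x)\ge1$ with $\mathbb EM^3<\infty$.
- The information matrix $\mathcal I=\mathbb E[\sigma'(f_{\theta_*})\nabla f_{\theta_*}\nabla f_{\theta_*}^\top]$ is nonsingular.

The probe $\hat\theta$ is the full-data maximum likelihood estimate. Keep example $i$ with probability $c\,a_\kappa(y_if_{\hat\theta}(x_i))$, where $0<\kappa\le1$ and $0<c\le1/\sup a_\kappa$. Any $c\le\kappa$ is allowed. Let $\hat\theta_S$ minimize the unweighted logistic loss of $\kappa f_\theta$ on $S$ over $\Theta$. With a linear output layer, the factor $\kappa$ is only a reparametrization. Write $A=yf_{\theta_*}(x)$, let $R^*$ be the Bayes error, and put

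$$Z(\kappa)=\mathbb E\,\frac{1+\cosh\kappa A}{1+\cosh A}.$$

**Theorem 2 (Exact efficiency).** *In a regular, well-specified binary model, the retained fraction tends to $p=cZ(\kappa)$, and*

$$\sqrt N(\hat\theta_S-\theta_*)\Rightarrow\mathcal N(0,V\mathcal I^{-1}),\qquad V=1+\frac{1-c}{c\kappa^2}.$$

*Random sampling is the case $\kappa=1$, with $V=1/p$. At a given $p\in(0,1)$, some tempered rule has $V<1/p$ if and only if*

$$\mathbb E A>2(1-p).$$

*Moreover, $Z(\kappa)\le(4R^*)^{1-\kappa}$.*

The same factor $V$ applies in every parameter direction. As $p\to0$, one tempered example is worth $\kappa^2/Z(\kappa)$ random ones. If $R^*<1/(4e^2)$, the choice $\kappa=2/\log(1/(4R^*))$ makes this ratio at least $1/\{e^2R^*\log^2(1/(4R^*))\}$.

**The gain persists below the inversion threshold.** In the Gaussian model of Anonymous (2026), $\mathbb EA=2r^2$. Tempering therefore helps exactly when $p>1-r^2$, which covers every fraction once $r\ge1$. For $c=\kappa=1/2$,

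$$p=\mathbb E\sigma'(A)+\tfrac12\mathbb E\sqrt{\sigma'(A)}\le R^*+\tfrac14e^{-r^2/2}.$$

At $r=2$ this is less than $0.057$, below the threshold $p^*(2)\simeq0.058$. At this budget, top-loss selection reverses the classifier, random sampling has $V>17$, and tempered selection has $V=5$.

### 5.2 What can the probe's outputs certify?

In practice the probe's outputs are known, so the worst case can be restricted to datasets that produce them. Return to Section 3 and fix $\lambda_0,\lambda_1>0$. Let $\nu$ be the empirical law of $(f_i,y_i)$ on some dataset, and let $\pi$ be any inclusion probabilities on its support. They may depend on all of $\nu$, which allows ranks, windows and class quotas.

Let $\mathcal E_\epsilon$ be the supremum of the error of $W_1$ over all datasets, in any dimension, and all $(W_0,W_1)$ satisfying two conditions. First, $(W_0x_i,y_i)$ has empirical law $\nu$. Second, the probe objective at $W_0$ and the expected learner objective at $W_1$ have gradient norms at most $\epsilon$. For $b\in\mathcal V$, let $\mathrm{err}(b,y)$ indicate that $(b,y)$ is not correct, and define an operator on $\mathcal V^2$ by

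$$\Gamma(f,y,b)=-\begin{pmatrix}g(f,y)/\lambda_0\\ \pi(f,y)\nabla\ell(b,y)/\lambda_1\end{pmatrix}\begin{pmatrix}f\\ b\end{pmatrix}^{\!\top}.$$

**Theorem 3 (Tight certificate).** *With $Q$ ranging over operators on $\mathcal V^2$,*

$$\lim_{\epsilon\downarrow0}\mathcal E_\epsilon=\inf_{Q+Q^\top\succeq0}\ \mathbb E_\nu\sup_{b\in\mathcal V}\big\{\mathrm{err}(b,y)+\langle Q,\Gamma(f,y,b)\rangle\big\}.$$

*The limit is unchanged if the dimension is restricted to $2(K-1)$.*

The right side is a convex program in $4(K-1)^2$ variables, whatever the feature dimension. It bounds the error of $W_\pi$ for every intervention on $\pi$. No bound that uses the same information and tolerates vanishing optimization error can be smaller.

## 6 Discussion and Conclusion

In the aligned Gaussian model, symmetry confines the fit to a line, so selection can only preserve or reverse its sign. On general data, a rule that keeps mistakes must balance the probe's gradient example by example, and tuning the ridge penalty cannot replace this balance. The condition is restrictive, but the rules that meet it can be much more efficient than random sampling.

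**Limitations.** The classification concerns exactly trained linear models that share their features and have no unpenalized intercept. Its counterexamples use small margins or widely separated feature scales, and they do not show that failure is typical. Theorem 2 assumes correct specification and fixed dimension. Theorem 3 allows unbounded features and may be conservative on a particular dataset. The probe requires one full-data fit, and we report no experiments.

## A Proof of Theorem 1

Call a pair *keepable* if $\pi(f,y)>0$. We repeatedly use one fact.

**(E)** A linear map on $\mathcal V$ that sends each $v_k$ to a multiple of itself is scalar. This holds because $\sum_kv_k=0$ is the only linear relation among the $v_k$.

### A.1 The safe families

**Matched rules.** Identity (2) is immediate for $K\ge3$. For $K=2$ it follows from $\nabla\ell(f,y)=-2\sigma(-A)v_y$ and $a_\kappa(A)=\sigma(-A)/\sigma(-\kappa A)$. Stationarity of the probe then gives

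$$\frac1N\sum_i\pi_i\nabla\ell(\kappa f_i,y_i)x_i^\top=-c\lambda_0W_0 .$$

For $\kappa>0$ and $\lambda_1=c\lambda_0/\kappa$, this is the optimality condition for $W_\pi=\kappa W_0$. With $\xi_i=\mathbf 1\{i\in S\}$, the sampled objective has gradient

$$\frac1N\sum_i(\xi_i-\pi_i)\frac{c}{\pi_i}\,g_ix_i^\top$$

at $\kappa W_0$. Strong convexity bounds $\|W_S-\kappa W_0\|$ by the norm of this gradient divided by $\lambda_1$. Independence of the $\xi_i$ gives the stated inequality. For $\kappa=0$, the first display gives $\lambda_1W_\pi\to c\lambda_0W_0$ as $\lambda_1\to\infty$, so a large penalty preserves every correct prediction.

**Cleaning rules.** Each keepable example is correct or tied under $W_0$. For any $W$, its loss along $W+tW_0$ is nonincreasing in $t$, and tends to zero if it is correct. The infimum of the $\pi$-weighted loss therefore equals the infimum of its part on the tied examples. As $\lambda_1\to0$, the weighted loss of $W_\pi$ tends to this infimum, so its part on the correct examples tends to zero. All of these have $\pi_i>0$, and hence all are eventually correct under $W_\pi$.

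Matched rules are positive everywhere, so they are not cleaning. Safety excludes (c). It remains to prove (c) for a rule in neither family.

### A.2 Prescribing the probe's outputs

Since $\pi$ may be discontinuous, the outputs must be controlled exactly.

**Lemma 1 (Small corrections).** *For each linear $U:\mathbb R^d\to\mathcal V$ there is $C$ such that, for every sufficiently small linear $E:\mathbb R^d\to\mathcal V$, there are $z_1,\dots,z_{K-1}$ with $\|z_k\|\le C\|E\|$ and $\sum_kg(Uz_k,k)z_k^\top=-E$.*

*Proof.* Let $Y$ have rows $z_k^\top$, and let $G(Y)$ have columns $g(Uz_k,k)$. The columns $-h(\log K)v_k$ of $G(0)$ form a basis of $\mathcal V$. Thus $G(Y)^{-1}$ is continuous near zero, with norm at most some $C$. For small $E$, the map $Y\mapsto-G(Y)^{-1}E$ sends the ball of radius $C\|E\|$ into itself. Brouwer's theorem gives a fixed point. □

Call a finite list of pairs *balanced* if $\sum_ig_if_i^\top=0$. Every finite list extends to a balanced one: apply Lemma 1 with $U=I$ and $E=n^{-1}\sum_ig_if_i^\top$ for large $n$, and add $n$ copies of the correction.

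**Lemma 2 (Realizing a list).** *A finite list with $\sum_i\langle g_i,f_i\rangle<0$ becomes, after adding at most $K^2$ pairs, the list of probe outputs and labels of a dataset with features in $\mathcal V$.*

*Proof.* It suffices to make $\Sigma=-\sum_ig_if_i^\top$ symmetric positive definite. Then $W_0=(\Sigma/(N\lambda_0))^{1/2}$ is stationary for the features $x_i=W_0^{-1}f_i$. By assumption $\Sigma$ has positive trace, which settles $K=2$.

For $K\ge3$ and $y\ne k$, put $B_{yk}=-(v_y+v_k/(K-1))v_k^\top$. These operators are traceless and sum to zero. If $Q$ is orthogonal to all of them, then $(Qv_k)_y$ is constant over $y\ne k$, so $Q$ is scalar by (E). Hence every traceless operator is a nonnegative combination of the $B_{yk}$.

For $t\ge0$ we have $s(-tv_k)=\mathbf 1/K-\rho v_k$ with $\rho<1/(K-1)$. The pair $(-tv_k,y)$ therefore adds

$$t\,h\big(\log(K-1+e^{-t})\big)\Big[B_{yk}+\Big(\frac1{K-1}-\rho\Big)v_kv_k^\top\Big]$$

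to $\Sigma$. The coefficient takes every nonnegative value. Use one such pair for each $(y,k)$ so that the $B_{yk}$ terms cancel the traceless part of the original $\Sigma$. What remains is a positive multiple of the identity plus a symmetric positive semidefinite operator. □

### A.3 Rules that separate the data or omit a class

Call the rule *separating* if there is a linear $T\ne0$ on $\mathcal V$ such that $(Tf,y)$ is wrong for no keepable $(f,y)$. In this subsection the rule is not cleaning, and it is separating or never keeps some label.

**Two properties.** First, some correct pair $(f_*,y_*)$ is not keepable. This is clear if a label is omitted. Otherwise, suppose all correct pairs are keepable. By continuity, every maximal coordinate of $f$ is then maximal in $Tf$. Taking $f=-v_k$ and using (E) shows that $T$ is a positive scalar. No wrong pair is then keepable, so the rule is cleaning, a contradiction.

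Second, for some label a nonempty open set of logits is not keepable. The gradients $g$ over such a set span $\mathcal V$. Choose finitely many unkeepable *ballast* pairs whose gradients span $\mathcal V$.

**Construction.** List one keepable pair, with label $j$ and probability $\pi_1$, then the ballast, then $n$ copies of $(f_*,y_*)$. Correctness gives $\langle g(f_*,y_*),f_*\rangle<0$. For large $n$, Lemma 2 realizes this list in a dataset where the copies form a fraction at least $1-\delta$. Let $R$ bound its feature norms, and put $C=2KR^2$ and $M=2\sqrt C$.

Append features $u_i\in\mathbb R^K$ as follows:

- Each keepable example receives $Me_{y_i}$.
- The $n$ copies receive $M'e_j$ if $j\ne y_*$, and $-M'e_j$ if $j=y_*$.
- The ballast receives values that make $\sum_ig_iu_i^\top=0$, and all remaining examples receive zero.

The probe puts zero weight on the new features, so its outputs are unchanged. The learner does not depend on $M'$.

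**The learner's weights.** Let $q_i$ be the learner's softmax output on example $i$, and put

$$\phi_k=\frac1{N\lambda_1}\sum_{i:y_i=k}\pi_i(1-q_{ik}),\qquad \phi=\max_k\phi_k>0 .$$

By stationarity, the $k$-th new column of $W_\pi$ has $k$-th entry $M\phi_k$, and its other entries lie in $[-M\phi_k,0]$. The old features contribute at most $C\phi$ in absolute value to any logit difference.

Let $k$ attain $\phi$. On keepable examples of class $k$, the label's logit exceeds every other by at least $M^2\phi-C\phi=3C\phi$. If $\phi_j\le\phi/4$, the corresponding differences on example 1 are at most $2M^2\phi_j+C\phi\le3C\phi$. In that case $1-q_{1j}\ge1-q_{ik}$ for all keepable $i$ of class $k$, so $\phi_j\ge\pi_1\phi/N$.

Hence $\phi_j\ge\min(1/4,\pi_1/N)\,\phi$ for every $\lambda_1$. On the $n$ copies, some logit exceeds that of $y_*$ by at least $M'M\phi_j-C\phi$. A single large $M'$ makes this positive for all $\lambda_1$. The dimension is $2K-1$, and appending a zero feature proves (c).

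### A.4 All remaining rules

Now the rule is neither matched nor separating, and every label has a keepable pair.

**Step 1: a core list.** Form a finite list $F$ from four parts.

1. Keepable pairs such that every $T\ne0$ makes some $(Tf,y)$ wrong. Finitely many suffice, by compactness of the unit sphere of operators. Their logits span $\mathcal V$.
2. The pairs $(0,y)$ for all $y$.
3. Two further copies, called *anchors*, of a keepable pair $(f_1,y_1)$.
4. For each two distinct labels $j,y$, pairs admitting coefficients $u'$ with

$$\sum_iu_i'g_i=0,\qquad\sum_iu_i'\pi_i\big(\mathbf 1\{y_i=j\}-\mathbf 1\{y_i=y\}\big)>0. \tag{3}$$

To obtain (3) when $K\ge3$, take a keepable pair of class $j$ and cancel its gradient with pairs of a third class, whose gradients span $\mathcal V$. When $K=2$, the failure of (3) on all lists would make $\pi$ proportional to $h(\ell)\sigma(-A)$. The rule would then be matched with $\kappa=0$.

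For a list containing $F$ and $\lambda\ge0$, let $T_\lambda$ minimize $\sum_i\pi_i\ell(Tf_i,y_i)+\frac\lambda2\|T\|^2$. Part 1 makes this objective coercive and strictly convex even at $\lambda=0$. With $T_\infty=0$, the path is continuous on $[0,\infty]$.

**Step 2: a feature that only the learner uses.** We claim that some balanced list containing $F$ admits $u$ with

$$\sum_iu_ig_i=0,\qquad\sum_iu_i\pi_i\nabla\ell(T_0f_i,y_i)\ne0. \tag{4}$$

Otherwise, on each such list, $\pi_i\nabla\ell(T_0f_i,y_i)$ is a linear function of $g_i$. By part 2 and (E), this function is multiplication by $c=\pi(0,1)/h(\log K)$. We have $c>0$ because some pair is keepable.

Fix one balanced list containing $F$, with minimizer $T$. For any balanced extension of it, the identity just obtained shows that the extension's minimizer is also stationary for the fixed list. It therefore equals $T$. Every pair lies in some balanced extension, so

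$$\pi(f,y)\nabla\ell(Tf,y)=c\,g(f,y)\quad\text{for all }(f,y).$$

If $K\ge3$, the ratio of two coordinates $j,k\ne y$ gives $(Tf)_j-(Tf)_k=f_j-f_k$. Thus $T=I$ and $\pi=c\,h(\ell)$. If $K=2$, then $T$ is a scalar $\kappa$ and (1) holds. A negative $\kappa$ would make $\pi$ unbounded as $A\to-\infty$. In both cases the rule is matched, a contradiction.

**Step 3: signs at the two ends of the path.** Fix a list and $u$ satisfying (4). Define

$$\zeta_\lambda=-\sum_iu_i\pi_i\nabla\ell(T_\lambda f_i,y_i),\qquad J_\lambda=2\pi_1\nabla^2\ell(T_\lambda f_1,y_1).$$

The operator $J_\lambda$ is positive definite on $\mathcal V$. Let $j$ and $y$ index a largest and a smallest coordinate of $\zeta_0\ne0$, and put $\omega=e_j-e_y$. Take $u'$ from (3) for these labels, and define $\zeta'_\lambda$ by using $u'$ in place of $u$. The functions

$$P(\lambda,\mu)=(1+\mu)\langle\omega,(J_\lambda+\mu)^{-1}\zeta_\lambda\rangle,\qquad P'(\lambda,\mu)=(1+\mu)\langle\omega,(J_\lambda+\mu)^{-1}\zeta'_\lambda\rangle$$

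extend continuously to $[0,\infty]^2$. Since $J_\infty$ is scalar, (3) gives $P'(\infty,\mu)>0$ for all $\mu$.

We also have $P(0,\mu)>0$ for all $\mu$. This is immediate at $\mu=\infty$. For finite $\mu$, put $q=s(T_0f_1)$, $w=(J_0+\mu)^{-1}\zeta_0$ and $\bar w=\langle q,w\rangle$. Because $J_0=2\pi_1(\operatorname{diag}q-qq^\top)$,

$$(2\pi_1q_k+\mu)(w_k-\bar w)=(\zeta_0)_k-\mu\bar w\quad\text{for every }k.$$

The vector $w$ is not constant, so the left side takes both signs. The right side is therefore positive at $j$ and negative at $y$, which gives $w_j>\bar w>w_y$.

By compactness there are $a,b,\gamma,C>0$ such that, uniformly in $\mu$,

$$P\ge\gamma\ \text{ for }\lambda\le a,\qquad P'\ge\gamma\ \text{ for }\lambda\ge b,\qquad|P|,|P'|\le C\ \text{ everywhere}. \tag{5}$$

**Step 4: two scales cover the whole path.** Let $\chi_i$ be $1$ and $-1$ on the two anchors and zero elsewhere. For $\eta>0$ and small $\tau$, give each pair two examples in $(\mathcal V\times\mathbb R)^2\cong\mathbb R^{2K}$, with features

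$$\big(f_i/\eta,\ \chi_i+\tau u_i,\ 0,\ 0\big)\quad\text{and}\quad\big(0,\ 0,\ f_i,\ (\chi_i+\tau u'_i)/\sqrt\eta\big).$$

The map $U=(\eta I,0,I,0)$ outputs $f_i$ on both. Indexing these examples by $i$, we have $\sum_ig_ix_i^\top=0$.

Let $W$ minimize $\sum_i\pi_i\ell(Wx_i,y_i)+\frac\lambda2\|W\|^2$. With $\vartheta=\lambda/(1+\lambda)$, the rescaled fit $X=(1+\lambda)W$ solves the case $D=0$ of

$$\sum_i\pi_i\nabla\ell\big((1-\vartheta)Xx_i,y_i\big)x_i^\top+\vartheta X=D. \tag{6}$$

At $\tau=0$ and $D=0$, a solution exists for every $\vartheta\in[0,1]$. For $\vartheta<1$ it comes from $W=(\eta T_{\eta^2\lambda},0,T_\lambda,0)$, and at $\vartheta=1$ the equation is explicit.

For small $\tau$ the keepable features span $\mathbb R^{2K}$. The derivative of the left side of (6) in $X$ is then positive definite everywhere, so solutions are unique. By the implicit function theorem and compactness, $X$ is smooth in $(\vartheta,\tau,D)$ on $[0,1]$ times a neighborhood of $(0,0)$.

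Differentiate the stationarity equations in $\tau$ at zero. The opposite signs on the anchors cancel the cross terms. The second and fourth blocks of $W$ therefore have derivatives

$$(J_{\eta^2\lambda}+\lambda)^{-1}\zeta_{\eta^2\lambda}\quad\text{and}\quad\sqrt\eta\,(J_\lambda+\eta\lambda)^{-1}\zeta'_\lambda .$$

Put $t=4C/\gamma$ and $z=(0,1,0,t\sqrt\eta)$, so that $Uz=0$. At $\tau=0$ we have $Xz=0$ and

$$\partial_\tau\langle\omega,Xz\rangle=P(\eta^2\lambda,\lambda)+t\,\frac{\eta(1+\lambda)}{1+\eta\lambda}\,P'(\lambda,\eta\lambda).$$

Fix $\eta\le\min\{a,\ 1/b,\ \gamma/(2tC(1+b))\}$. By (5), this derivative is at least:

- $\gamma-t\eta(1+b)C\ge\gamma/2$ when $\lambda\le b$;
- $\gamma$ when $b\le\lambda\le1/\eta$;
- $-C+t\gamma/2=C$ when $\lambda\ge1/\eta$.

We can thus fix a small $\tau>0$ for which $\langle\omega,Xz\rangle$ has a positive minimum over $\vartheta\in[0,1]$. Put $x_*=(0,0,v_y,0)+Mz$. For large $M$,

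$$Ux_*=v_y,\qquad\min_{\vartheta\in[0,1]}\langle\omega,Xx_*\rangle>0. \tag{7}$$

**Step 5: putting the mass on the disagreement.** Add $n$ copies of $(\epsilon x_*,y)$ and $K-1$ correction examples. Choose $n$ first, so that the copies form at least a fraction $1-\delta$ of the total $N$. Take the corrections from Lemma 1 with

$$E=n\epsilon\,g(\epsilon v_y,y)x_*^\top+\epsilon N\lambda_0U .$$

Then $U$ exactly minimizes the summed probe loss with penalty $\epsilon N\lambda_0$.

The added features have norm $O(\epsilon)$, and $\|\nabla\ell\|\le\sqrt2$. Whatever their inclusion probabilities, the new learner therefore satisfies (6), summed over the old examples, with $\|D\|=O(\epsilon)$ uniformly in $\lambda$. For small $\epsilon$, (7) persists.

Finally, multiply all features by $\epsilon^{-1/2}$. The objectives of Section 3 become equivalent to the summed objectives above, with penalties $\epsilon N\lambda_0$ and $\lambda=\epsilon N\lambda_1$. The $n$ copies are correct under the probe. By (7), the learner ranks $j$ above $y$ on them for every $\lambda_1>0$. □

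## B Proof of Corollary 1

Bars denote dataset averages at the probe. Since $H(t)\le t$, comparison with the given $W$ yields $\bar H\le2L$. Also $h^{1+1/\gamma}\le2(\gamma+1)H$. Jensen's inequality and $L^{-1/(\gamma+1)}\le e$ give

$$\bar h\le\{4(\gamma+1)L\}^{\gamma/(\gamma+1)}\le4e(\gamma+1)L\le22\gamma L .$$

This bounds $\mathbb E|S|=cN\bar h$ as claimed. Theorem 1(a) and $\|g_i\|^2\le2h(\ell(f_i,y_i))^2$ give

$$\mathbb E\|W_S-W_0\|^2\le\frac{2\bar h}{cN\lambda_0^2}\le\frac\delta{400}.$$

Hence $\|W_S-W_0\|\le1/20$ with probability at least $1-\delta$. An example that is not correct under $W_S$ has loss at least $\log2$. Since $\ell$ is $\sqrt2$-Lipschitz, its probe loss then exceeds $0.6$, so $H\ge0.1$ there. Such examples form a fraction at most $10\bar H\le20L$. □

## C Proof of Theorem 2

Write $f=f_{\theta_*}(x)$. For any function $\varphi$ of the label,

$$\mathbb E[\sigma(-A)\varphi(y)\mid x]=\sigma'(f)\{\varphi(1)+\varphi(-1)\}. \tag{8}$$

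Taking $\varphi(y)=1+e^{\kappa yf}$ gives $\mathbb Ea_\kappa(A)=Z(\kappa)$.

**Consistency.** Regularity gives the standard limit $\sqrt N(\hat\theta-\theta_*)\Rightarrow\mathcal N(0,\mathcal I^{-1})$. Using common uniform variables, couple $\xi_i=\mathbf 1\{i\in S\}$ with the indicators $\xi_i^*$ obtained by scoring at $\theta_*$. Since $a_\kappa$ is Lipschitz,

$$\mathbb E\Big[\frac1N\sum_i|\xi_i-\xi_i^*|M(x_i)^2\,\Big|\,\text{data}\Big]\le C\|\hat\theta-\theta_*\|\,\frac1N\sum_iM(x_i)^3=o_p(1).$$

The uniform law of large numbers for the i.i.d. triples $(x_i,y_i,\xi_i^*)$ therefore transfers to the retained fraction, the selected objective and its Hessian.

Given $x$ and $\xi^*=1$, the label has probability proportional to $\sigma(A)a_\kappa(A)$, hence equal to $\sigma(\kappa A)$. The limiting objective is thus uniquely minimized at $\theta_*$, and $\hat\theta_S$ is consistent.

**Limit law.** Put

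$$G(\theta)=\frac1N\sum_i\xi_i\,\sigma(-\kappa y_if_\theta(x_i))\,y_i\nabla f_\theta(x_i).$$

With probability tending to one, both estimates are interior, so $G(\hat\theta_S)=0$. The conditional mean of $G(\hat\theta)$ given the data is $c$ times the full-data score at $\hat\theta$, which is exactly zero. By (8), the conditional covariance of $\sqrt NG(\hat\theta)$ tends to

$$\mathbb E\big[\{c\,\sigma(-A)\sigma(-\kappa A)-c^2\sigma(-A)^2\}\nabla f\nabla f^\top\big]=c(1-c)\mathcal I .$$

The condition $\mathbb EM^3<\infty$ gives Lyapunov's central limit theorem conditionally on the data. Its limit law is deterministic, so $\sqrt NG(\hat\theta)$ is asymptotically independent of $\sqrt N(\hat\theta-\theta_*)$.

On shrinking neighborhoods of $\theta_*$, (8) shows that the Jacobian of $G$ tends to

$$-c\kappa\,\mathbb E[\sigma(-A)\sigma(\kappa A)\nabla f\nabla f^\top]+c\,\mathbb E[\sigma(-A)y\nabla^2f]=-c\kappa\,\mathcal I .$$

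Hence $\sqrt N(\hat\theta_S-\hat\theta)=(c\kappa\mathcal I)^{-1}\sqrt NG(\hat\theta)+o_p(1)$. Adding the two covariances gives $V$.

**Comparison with random sampling.** With $c=p/Z(\kappa)$ and $t=\kappa^2$, the inequality $V<1/p$ reads

$$Z(\sqrt t)<p+(1-p)t .$$

The two sides agree at $t=1$. The left side is convex in $t$, by the power series of $\cosh$. Its left derivative at 1 is $\frac12\mathbb E[f\tanh(f/2)]=\frac12\mathbb EA$. The inequality therefore holds for some $t<1$ exactly when $\frac12\mathbb EA>1-p$. It then holds for all $t$ just below 1, where $c=p/Z(\kappa)\le\kappa$ is feasible.

Finally, convexity of $\log\cosh$ gives $\cosh(\kappa f/2)\le\cosh^\kappa(f/2)$. Thus $Z(\kappa)\le\mathbb E\big[(4\sigma'(f))^{1-\kappa}\big]$. Jensen's inequality and $\sigma'(f)\le\sigma(-|f|)$ bound this by $(4R^*)^{1-\kappa}$. □

## D Proof of Theorem 3

Let $\mathcal E$ denote the infimum in the theorem.

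**Upper bound.** Stack $W_0$ and $W_1$ into one map $W$, and average over the dataset with $b=W_1x$. Approximate stationarity gives

$$\mathbb E\Gamma=WW^\top+O(\epsilon\|W\|).$$

Convexity gives $-\langle\nabla\ell(b,y),b\rangle\le\log K$. The trace of $\mathbb E\Gamma$ is therefore bounded above by a constant that depends on the dataset only through $\nu$. Hence $\|W\|=O(1)$ for $\epsilon\le1$.

If $Q+Q^\top\succeq0$, then $\langle Q,\mathbb E\Gamma\rangle\ge-O(\epsilon\|Q\|)$. The error is thus at most $\mathbb E[\mathrm{err}+\langle Q,\Gamma\rangle]+O(\epsilon\|Q\|)$. Take the supremum over $b$, let $\epsilon\to0$, and minimize over $Q$. This proves $0\le\lim\mathcal E_\epsilon\le\mathcal E$, and $Q=0$ gives $\mathcal E\le1$.

**Separation.** Let $\mathcal C$ be the convex set of points $(\mathbb E\Gamma-P,\ \mathbb E\,\mathrm{err}-t)$. Here $P$ is symmetric positive semidefinite, $t\ge0$, and the expectation is over any finitely supported law of $(f,y,b)$ with marginal $\nu$.

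Suppose $(0,\mathcal E)$ is outside the closure of $\mathcal C$. Strict separation gives $Q$, $\beta$ and $\eta>0$ such that, throughout $\mathcal C$,

$$\langle Q,\mathbb E\Gamma-P\rangle+\beta(\mathbb E\,\mathrm{err}-t)\le\beta\mathcal E-\eta .$$

Varying $P$ and $t$ forces $Q+Q^\top\succeq0$ and $\beta\ge0$. Exact fits on the dataset that produced $\nu$ have $\mathbb E\Gamma=WW^\top$, which rules out $\beta=0$. Divide by $\beta$, set $P=0$ and $t=0$, and maximize over $b$ separately for each pair. Then $Q/\beta$ has value below $\mathcal E$, a contradiction.

**Realization.** For each $\epsilon>0$ there are consequently a law and $P\succeq0$ with $\|\mathbb E\Gamma-P\|<\epsilon^2$ and $\mathbb E\,\mathrm{err}>\mathcal E-\epsilon$. Since $\nu$ has rational masses, we may take this law to have rational masses. Put

$$W=(P+\epsilon^2I)^{1/2},\qquad x=W^{-1}\begin{pmatrix}f\\ b\end{pmatrix}.$$

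This defines a dataset in dimension $2(K-1)$ on which the two blocks of $W$ output $f$ and $b$. The two objective gradients are $\lambda_0$ and $\lambda_1$ times the blocks of

$$(P+\epsilon^2I-\mathbb E\Gamma)\,W^{-1}.$$

Its norm is $O(\epsilon)$, because $W^{-1}$ has operator norm at most $1/\epsilon$. Letting $\epsilon\to0$ gives the matching lower bound. □
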